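# Weak convergence of the excess recurrent events estimator with unbounded or unknown population rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The burden of a disease can be measured by the number of hospital admissions its patients have beyond those expected in the general population. Hedberg et al. (2026) proposed a non-parametric estimator of this excess. They proved that it converges weakly to a Gaussian process when event counts are bounded and population rates are bounded and known. We first replace the two boundedness conditions by one that is necessary and sufficient. We then remove the assumption that the rates are known. For $n$ patients and a table of $K$ cells computed from $m\ge n$ reference individuals, a zero mean Gaussian approximation at rate $\sqrt n$ is attainable uniformly over the model if and only if $K=o(m\log n/\sqrt n)$. The ordinary table requires $K=o(m/\sqrt n)$, and an explicit reweighting of it reaches the threshold. Beyond the threshold, for $K\le m$ and $m/n\to\infty$, we determine the smallest possible error, including its constant.

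## 1 Introduction

Registries record how often patients are admitted to hospital, but seldom which admissions their disease caused. Relative survival analysis meets the same difficulty for deaths by subtracting population rates (Andersen & Væth, 1989; Pohar Perme et al., 2012). Hedberg et al. (2026) carried this idea over to the mean frequency estimator of Cook & Lawless (1997) and Ghosh & Lin (2000). Their main result, theorem 2 of that paper, is a functional central limit theorem for the estimated number of excess events.

Two restrictions limit that theorem. First, observed and expected counts are treated separately, and both must be bounded. This excludes Poisson counts, and it ignores that the estimator depends only on the difference of the two counts. Second, the population rates are taken to be exact. In practice they are estimated, and a table fine enough to make patients and population comparable will have sparse or empty cells. The effect of sampling variation in life tables on standard errors was studied by Leontyeva et al. (2022). We know of no result that says how fine a table may be before the Gaussian limit is lost.

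The closest work on sparse cells concerns uncensored scalar outcomes. For an average treatment effect with $K$ covariate categories and $n$ observations, Zeng et al. (2024) bounded the mean squared error of standard estimators by a multiple of $K^2/n^2+1/n$. They also gave a minimax lower bound of order $K^2/(n\log n)^2+1/n$. Gaining a logarithm by polynomial approximation, and proving optimality by matching two priors, are established techniques (Cai & Low, 2011; Jiao et al., 2015; Wu & Yang, 2016, 2019). Ma et al. (2022) reweighted cell means with Chebyshev polynomials in off-policy evaluation.

We build on these ideas. What is added here is a limit theorem for the whole process under censoring, the exact threshold in $(n,m,K)$ for its validity, and the exact constant beyond that threshold. The constant comes from replacing the polynomial by an extremal entire function and placing the priors on its extreme points.

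Section 2 defines the estimators and states three theorems, which are proved in the appendix. Section 3 applies them to specific models, and section 4 discusses their limitations.

## 2 The estimators and their limits

Patients $i=1,\dots,n$ are independent and identically distributed (iid) and are followed on $[0,\tau]$. Patient $i$ has observed characteristics $X_i$, disease characteristics $Z_i$, a time of death $D_i$, and a censoring time $C_i$ independent of $D_i$. Let $Y_i(t)=1(C_i\wedge D_i\ge t)$, and let $N_i^R$ and $N_i^D$ count the observed recurrent events and deaths. Recurrent events occur at rate $d\Lambda_P^R(t;X_i)+d\Lambda_E^R(t;X_i,Z_i)$, the sum of a population rate and an excess rate. All counts and cumulative rates have càdlàg paths of finite variation. Put
$$A_i(t)=N_i^R(t)-\int_0^tY_i(u)\,d\Lambda_P^R(u;X_i),\qquad a(t)=E\int_0^tY_i(u)\,d\Lambda_E^R(u;X_i,Z_i).$$
The additive model says that $EA_i=a$ when the counts are integrable.

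A bar denotes a sample average. Let $y=EY_i$ and $S(t)=P(D_i\ge t)$, and let $\hat S$ be the left continuous product limit estimator. Write $H=S/y\ge1$ and $\hat H=\hat S/\bar Y$, where ratios with denominator zero are set to zero. The estimand and the estimator of Hedberg et al. are
$$\mu_E(t)=\int_0^tH\,da,\qquad \hat\mu_E(t)=\int_0^t\hat H\,d\bar A. \tag{1}$$
We take $\hat S$ left continuous so that it matches $S$. If both are taken right continuous and $P(D_i>\tau)>0$, theorem 1 holds with the same proof.

We write $\|f\|$ for the supremum norm on $[0,\tau]$ and $\|f\|_v$ for $|f(0)|$ plus the total variation. Weak convergence is in $(\mathbb D[0,\tau],\|\cdot\|)$, to a tight limit. The first theorem uses two conditions:

1. $y(\tau)\ge\varepsilon>0$.
2. The function $a$ is càdlàg and of bounded variation, so that $\mu_E$ is defined.

**Theorem 1.** *Assume conditions 1 and 2.*

*(a) The process $\sqrt n(\hat\mu_E-\mu_E)$ converges weakly to a zero mean Gaussian process if and only if $\sqrt n(\bar A-a)$ does. Its limit $W$ then has the covariance function of the process $\Phi_i$ in (10).*

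*(b) This convergence holds whenever $A_i-a$ is the sum of two zero mean càdlàg processes, one a square integrable martingale in some filtration and the other with $E\|\cdot\|_v^2<\infty$.*

*(c) Suppose that, given $(X_i,Z_i,C_i,D_i)$, the process $N_i^R$ is Poisson with mean $\int Y_i\,d(\Lambda_P^R+\Lambda_E^R)$. Let both cumulative rates be continuous and start at zero, and let $\Lambda_E^R$ be monotone in $t$ for each patient. With $T_i=C_i\wedge D_i\wedge\tau$, convergence holds if and only if*
$$E\,\Lambda_P^R(T_i;X_i)<\infty\quad\text{and}\quad E\,\Lambda_E^R(T_i;X_i,Z_i)^2<\infty .$$

Theorem 2 of Hedberg et al. is the case of part (b) in which the martingale is zero and the variation is bounded by a constant.

Now let the population rates be unknown. At time $t$ a patient occupies one of $K$ cells, determined by $X_i$ and $t$, for example by sex, attained age, calendar year and municipality. In cell $x$ we have $d\Lambda_P^R=\lambda_x(t)\,dt$. Let $Y_{ix}(t)$ indicate that patient $i$ is at risk in cell $x$, and put $y_x=EY_{ix}$.

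The table is computed from $m\ge n$ iid reference individuals, independent of the patients. Individual $j$ has at-risk indicators $Y_{jx}^0(t)$ with $\sum_xY^0_{jx}\le1$, and a counting process $N_j^0$ of the events observed while at risk. Put $r_x=EY^0_{jx}$. We assume, for all $x$ and $t$:

3. $0\le\lambda_x(t)\le\bar\lambda$.
4. In some filtration in which the $Y_{jx}^0$ are predictable, $N_j^0$ has an intensity $\lambda_j^0$. Given $Y^0_{jx}(t)=1$, the variable $\lambda_j^0(t)$ has mean $\lambda_x(t)$ and second moment at most $\kappa$.
5. $H(t)y_x(t)\le Br_x(t)$.
6. $EN_i^R(\tau)^3\le\kappa$ and $EN_j^0(\tau)^3\le\kappa$.

Condition 4 permits frailty, dependence between events, and dependence between events and death. Condition 5 says that no cell is more than $B$ times as common among patients as among reference individuals. The constants $0<\varepsilon\le1$, $\bar\lambda>0$, $B>1$ and $\kappa\ge(1+\bar\lambda\tau)^3+\bar\lambda^2$ are fixed. Let $\mathcal P_K$ be the class of models with $K$ cells that satisfy conditions 1–6. Cells may have probability zero, so these classes increase with $K$. Both $m$ and $K$ may depend on $n$.

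The ordinary table consists of the occurrence-exposure rates
$$d\hat\Lambda_x=\frac{dO_x}{R_x},\qquad R_x=\sum_jY_{jx}^0,\qquad dO_x=\sum_jY_{jx}^0\,dN_j^0 .$$
Let $\check\mu_E$ be the estimator (1) computed with this table. To correct for empty cells, set
$$\ell=\log\max(nK/m,\sqrt n),\qquad L=\max(1,\ell-3\log\ell),$$
and define an entire function and two sequences of weights by
$$g(z)=-\frac{\pi}{4L}\cos\sqrt{4Lz+\pi^2/4},\qquad g_k=\frac{d^k}{dz^k}\big[e^zg(z)\big]_{z=0},\qquad \omega_k=\frac{g_{k+1}}{k+1}. \tag{2}$$
Choose $\lambda_0\in[0,\bar\lambda]$ and $B_0\in[0,B]$. The corrected table and estimator are
$$d\tilde\Lambda_x=(1-\omega_{R_x})\,d\hat\Lambda_x+\omega_{R_x}\lambda_0\,dt,$$
$$\tilde\mu_E(t)=\int_0^t\hat H\Big(d\bar N^R-\sum_x\bar Y_x\,d\tilde\Lambda_x\Big)-\frac{B_0}{m}\sum_x\int_0^tg_{R_x}\big(d\hat\Lambda_x-\lambda_0\,du\big). \tag{3}$$
For $\lambda_0=B_0=0$ this is simply (1) with a reweighted table, and none of the constants needs to be known.

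The contribution of the reference sample is described by
$$\Psi_j(t)=\sum_x\int_0^t\rho_xY_{jx}^0\,(dN_j^0-\lambda_x\,du),\qquad \rho_x=Hy_x/r_x .$$
Let $W^0$ be a zero mean Gaussian process with the covariance function of $\Psi_j$, independent of $W$. Finally, put
$$\delta_n=\frac{\pi B\bar\lambda\tau}{16}\,\frac{K}{m\ell}. \tag{4}$$

Since the model may change with $n$, we compare distributions by $d(V,V')=\sup_f|E^*f(V)-E^*f(V')|$. The supremum is over functions bounded by one and 1-Lipschitz for $\|\cdot\|$, and $E^*$ is outer expectation. For a fixed tight limit, convergence in $d$ is weak convergence (van der Vaart & Wellner, 1996, section 1.12). The next theorem is the main result.

**Theorem 2.** *Let $m\ge n\to\infty$.*

*(a) In supremum norm and uniformly over $\mathcal P_K$,*
$$\tilde\mu_E-\mu_E=\frac1n\sum_{i=1}^n\Phi_i-\frac1m\sum_{j=1}^m\Psi_j+b_n+o_P(n^{-1/2}+\delta_n).$$
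*The function $b_n$ is deterministic, with $\|b_n\|\le4\delta_n$. If $\lambda_0=\bar\lambda/2$ and $B_0=B/2$, then $\|b_n\|\le\delta_n$.*

*(b) If $K=o(m\log n/\sqrt n)$, then*
$$\sup_{\mathcal P_K}\,d\Big(\sqrt n(\tilde\mu_E-\mu_E),\;W-\sqrt{n/m}\,W^0\Big)\to0. \tag{5}$$
*If also $m/n\to\infty$, the term in $W^0$ can be dropped.*

*(c) Statement (5) holds for the uncorrected estimator $\check\mu_E$ if and only if $K=o(m/\sqrt n)$.*

The last theorem shows that neither the threshold nor the constant in (4) can be improved. An estimator here is any measurable function of the two samples.

**Theorem 3.** *Let $m\ge n\to\infty$, and let $\hat\theta_n$ be any estimator of $\mu_E(\tau)$.*

*(a) If $K\sqrt n/(m\log n)$ does not tend to zero, there is no bounded family of variances $s^2_{n,P}$ for which*
$$\sup_{P\in\mathcal P_K}d\Big(\sqrt n(\hat\theta_n-\mu_E(\tau)),\;N(0,s^2_{n,P})\Big)\to0 .$$

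*(b) If $K\le m$ and $\liminf K\sqrt n/(m\log n)>0$, then for every $c<1$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_K}P\left(|\hat\theta_n-\mu_E(\tau)|\ge\frac{c\,\delta_n}{1+Bn/m}\right)\ge\frac12 .$$

Suppose that $K\le m$, $m/n\to\infty$ and $\sqrt n\,\delta_n\to\infty$. Theorems 2(a) and 3(b) then identify $\delta_n$ as the exact minimax error. For $c>1$, the estimator (3) with $\lambda_0=\bar\lambda/2$ and $B_0=B/2$ satisfies $\|\tilde\mu_E-\mu_E\|\le c\delta_n$ with probability tending to one, uniformly over $\mathcal P_K$. For $c<1$ no estimator does so, even at the single time $\tau$.

## 3 Applications

*Poisson counts with a severity effect.* The simulations of Hedberg et al. use Poisson events, bounded population rates and a log-normal severity factor in the excess rate. The counts are unbounded, so their theorem does not cover this design. Theorem 1(c) covers its continuous-time version on every interval satisfying condition 1.

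*Counts of infinite variance.* In the same model, let the population rate be constant in time, independent of $T_i$, and Pareto distributed with tail index between one and two. Observed and expected counts then have infinite variance, and neither satisfies a central limit theorem. The estimator of the excess is still asymptotically Gaussian at rate $\sqrt n$.

*A reference sample of the same size as the cohort.* Take $m=n$ and one cell, with Poisson events at the same constant rate $\lambda>0$ in both samples and no deaths or censoring. Both $W(t)$ and $W^0(t)$ have variance $\lambda t$. A nominal 95% interval that treats the table as exact therefore has asymptotic coverage of about 83%.

Theorem 2(b) gives a general remedy by the method of batch means. Split both samples into a fixed number $q\ge2$ of equal groups, compute (3) in each, and form Student's interval from the $q$ values. Its coverage tends to the nominal level whenever the limiting variance stays away from zero.

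## 4 Discussion

With known rates, the Gaussian limit is decided by the excess process $A_i$ alone. With estimated rates it survives up to the threshold $m\log n/\sqrt n$ for the number of cells. The lower bound uses only constant rates, Poisson events, non-negative excess rates and complete follow-up. Imposing any of these restrictions would therefore not move the threshold.

We have kept the positivity condition 1. Theorems 2 and 3 assume that the cells capture the variation in population rates, and they use no smoothness across cells. The constant in (4) is shown to be exact only when $m/n\to\infty$. When $m$ and $n$ are comparable, our two bounds differ by the factor $1+Bn/m$.

The weights in (2) can be large and the corrected rates negative, so the corrected table is meant only for use inside (3). The choice of $L$ is asymptotic, and we have not studied it by simulation.

## A Appendix

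### A.1 Proof of theorem 1

The first two lemmas are standard tightness arguments. We state them so that the model may vary with $n$, as theorem 2 requires.

A grid is a finite set $T\subset[0,\tau]$ containing $0$ and $\tau$. Write $V^T(t)=V(\max(T\cap[0,t]))$. Call a sequence of càdlàg processes $V_n$ *regular* if $\|V_n\|=O_P(1)$ and, for every $\eta>0$, there are deterministic grids $T_n$ of bounded cardinality with
$$\limsup_nP(\|V_n-V_n^{T_n}\|>\eta)\le\eta .$$
Refining a grid at most doubles the error, so sums of regular sequences are regular. Adding an $o_P(1)$ term also preserves regularity.

For a fixed model we take the grids independent of $n$, and every argument below respects this. Regularity is then asymptotic tightness, since a compact subset of $(\mathbb D[0,\tau],\|\cdot\|)$ can be approximated on a single grid. Together with convergence of the finite-dimensional distributions, it is equivalent to weak convergence (van der Vaart & Wellner, 1996, theorems 1.5.4 and 1.5.6).

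**Lemma 1.** *Let $V_n=n^{-1/2}\sum_{i\le n}\xi_i$, where the $\xi_i$ are iid, càdlàg and have mean zero.*

*(i) If $\|\xi_i\|_v^2$ is uniformly integrable over $n$, then $V_n$ is regular. So is the sequence of zero mean Gaussian processes with the same covariances.*

*(ii) If $\xi_i$ is a square integrable martingale whose law does not depend on $n$, then $V_n$ is regular.*

*Proof.* (i) Write $v(f;I)$ for the variation of $f$ on $I$. For fixed functions $f_i$ and independent random signs $\epsilon_i$, the process $\sum\epsilon_if_i$ has sub-Gaussian increments, with squared metric at most $\sum_i\|f_i\|_v\,v(f_i;(s,t])$. Its covering number at radius $\eta(\sum\|f_i\|_v^2)^{1/2}$ is thus at most $1+\eta^{-2}$. Symmetrisation and chaining (van der Vaart & Wellner, 1996, lemma 2.3.1 and corollary 2.2.5) give, for independent processes $\zeta_i$,
$$E\Big\|\sum_i(\zeta_i-E\zeta_i)\Big\|^q\lesssim E\Big(\sum_i\|\zeta_i\|_v^2\Big)^{q/2},\qquad q=2,4. \tag{6}$$
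The case $q=2$ gives $\|V_n\|=O_P(1)$. It also shows that the centred terms $\xi_i1(\|\xi_i\|_v>M)$ contribute uniformly little when $M$ is large.

Let $V_n'$ be the remaining centred sum, and put $F(t)=E[\|\xi_i\|_v\,v(\xi_i;(0,t])]$. Choose a grid of at most $J+2$ points such that $F$ has increment $F(I)\le F(\tau)/J$ on each open gap $I$. Applying (6) with $q=4$ on each gap and summing gives
$$E\|V_n'-(V_n')^T\|^4\lesssim\sum_IF(I)^2+M^4/n\le F(\tau)^2/J+M^4/n .$$
This proves regularity of $V_n$.

The Gaussian process has increment variances at most $F(t)-F(s)$. It therefore has a version that is a uniformly continuous function of $F(t)$. Chaining bounds the fourth moment of its oscillation on $I$ by a multiple of $F(I)^2$, and the same summation applies.

(ii) Doob's inequality gives $\|V_n\|=O_P(1)$. Choose the grid as above with $F(t)=E\xi_i(t)^2$. On a gap $I=(s,t)$, the submartingale inequality gives
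$$P\Big(\sup_{u\in I}|V_n(u)-V_n(s)|>\eta\Big)\le4\eta^{-2}E\big(|V_n(t-)-V_n(s)|-\eta/2\big)_+^2 .$$
The increment on the right converges in law and in second moment to $N(0,F(I))$. The limit of the right side is therefore at most $48\eta^{-4}F(I)^2$. Sum over $I$ and let $J\to\infty$. ∎

**Lemma 2.** *Let $V_n$ be regular with paths of finite variation, and let $\|f_n\|_v=O_P(1)$. If $\|f_n\|=o_P(1)$, then $\|\int_0^\cdot f_n\,dV_n\|=o_P(1)$. If $f_n$ is deterministic, then $\int_0^\cdot f_n\,dV_n$ is regular.*

*Proof.* Writing $f$ as a difference of monotone functions and integrating over their level sets gives
$$\Big\|\int_0^\cdot f\,dV\Big\|\le2\|f\|_v\|V\|. \tag{7}$$
So $V_n$ may be replaced by $V_n^{T_n}$ at an arbitrarily small cost. The integral against $V_n^{T_n}$ is a step function on the same grid, with norm at most $2|T_n|\,\|f_n\|\,\|V_n\|$. Both claims follow. ∎

We next linearise $\hat H$. The event $\bar Y(\tau)\ge\varepsilon/2$ has probability tending to one, and on it $\|\hat H\|_v$ is bounded in terms of $\varepsilon$. We work on this event from now on.

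Let $\Lambda^D$ be the cumulative hazard of $D_i$, and put $M_i^D=N_i^D-\int Y_i\,d\Lambda^D$. This process has mean zero and variation at most $1+1/\varepsilon$. Duhamel's equation (Gill & Johansen, 1990) reads
$$\frac{\hat S(u)}{S(u)}-1=-\int_{[0,u)}\frac{\hat H(s)}{S(s+)}\,d\bar M^D(s),$$
where $S(s+)\ge\varepsilon$ for $s<\tau$. By lemma 1 and (7), the right side is $O_P(n^{-1/2})$ uniformly in $u$. The same is true of $\bar Y-y$, and hence of $\hat H-H$. Lemma 2 now allows $\hat H$ to be replaced by $H$ in the integral. Expanding the ratio $\hat S/\bar Y$ gives
$$\|\hat H-H-\bar h\|=o_P(n^{-1/2}),\qquad h_i(u)=-H(u)\left[\int_{[0,u)}\frac{H(s)}{S(s+)}\,dM_i^D(s)+\frac{Y_i(u)-y(u)}{y(u)}\right]. \tag{8}$$
The $h_i$ have mean zero and are bounded in terms of $\varepsilon$.

Put $\alpha_n=\sqrt n(\bar A-a)$ and $\beta_n=\sqrt n\int_0^\cdot(\hat H-H)\,da$. By (8) and lemma 1(i), $\beta_n$ is regular. Moreover,
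$$W_n:=\sqrt n(\hat\mu_E-\mu_E)=\int_0^\cdot\hat H\,d\alpha_n+\beta_n . \tag{9}$$

*Part (a).* If $\alpha_n$ is regular, lemma 2 shows that $W_n$ is regular and that
$$W_n=\sqrt n\,\bar\Phi+o_P(1),\qquad \Phi_i(t)=\int_0^tH\,d(A_i-a)+\int_0^th_i\,da. \tag{10}$$
Suppose that $\alpha_n$ converges weakly. By the converse of the central limit theorem, $\alpha_n(t)=O_P(1)$ forces $EA_i(t)=a(t)$ and $EA_i(t)^2<\infty$. The pair $(\alpha_n,\sqrt n\int\bar h\,da)$ is asymptotically tight, so by the multivariate central limit theorem it has a zero mean Gaussian limit. By (7), $\sqrt n\,\bar\Phi$ is the image of this pair under a continuous linear map. Thus $W_n$ converges to a zero mean Gaussian process, which must have the covariance of $\Phi_i$.

Conversely, suppose that $W_n$ converges weakly. Since $\hat H\to H\ge1$ uniformly in probability, $\|1/\hat H\|_v=O_P(1)$. Inverting (9) and applying lemma 2 gives
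$$\alpha_n=\int_0^\cdot\hat H^{-1}\,d(W_n-\beta_n)=\int_0^\cdot H^{-1}\,d(W_n-\beta_n)+o_P(1),$$
so $\alpha_n$ is regular. As above, each $A_i(t)$ then has mean $a(t)$ and finite variance. The finite-dimensional distributions of $\alpha_n$ therefore have zero mean Gaussian limits, and weak convergence follows.

*Part (b).* Lemma 1 applied to the two summands shows that $\alpha_n$ is regular. The multivariate central limit theorem and part (a) complete the argument.

*Part (c).* Write $P_i=\Lambda_P^R(T_i;X_i)$ and $Q_i=\Lambda_E^R(T_i;X_i,Z_i)$, so that $P_i+Q_i\ge0$. The Poisson assumption gives
$$EA_i(\tau)^2=E(P_i+Q_i)+EQ_i^2$$
as an identity in $[0,\infty]$. This is finite exactly when the two stated conditions hold, which proves their necessity. When they hold, the compensated Poisson process is a square integrable martingale, and $\int Y_i\,d\Lambda_E^R$ has variation $|Q_i|$. Part (b) applies. ∎

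### A.2 Proof of theorem 2

We argue along an arbitrary sequence of models in $\mathcal P_K$, which gives uniformity. Implied constants depend only on $\varepsilon,\tau,\bar\lambda,B$ and $\kappa$. At time $t$, cells with $r_x(t)=0$ have $y_x(t)=0$ and are omitted from all sums.

**Lemma 3.** *We have $g_0=0$, $g_1=1$ and $|g_k|\le3e^{L/2}$ for all $k$.*

*Proof.* The first two claims follow from $g(0)=0$ and $g'(0)=1$. Put $s=|z|-\operatorname{Re}z$. Since $(\operatorname{Im}\sqrt\zeta)^2=(|\zeta|-\operatorname{Re}\zeta)/2$, the square root in (2) has imaginary part at most $\sqrt{2Ls}$ in absolute value. Hence
$$|e^zg(z)|\le\frac\pi{4L}\exp\Big\{|z|+\frac L2-\big(\sqrt s-\sqrt{L/2}\big)^2\Big\}.$$
On the circle $z=ke^{i\phi}$, $|\phi|\le\pi$, we have $\sqrt s\ge\sqrt{2k}\,|\phi|/\pi$. The average of $\exp\{-(\sqrt s-\sqrt{L/2})^2\}$ over the circle is therefore at most $(\sqrt{L/2}+1)/\sqrt{2k}$. Cauchy's formula, $k!\,e^kk^{-k}\le e\sqrt k$ and $L\ge1$ give
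$$|g_k|\le\frac{\pi e}{4\sqrt2\,L}\big(\sqrt{L/2}+1\big)e^{L/2}\le3e^{L/2}.\qquad∎$$

The next inequality has the same factor two as the correlation inequality of Carlen et al. (2006) for permutations.

**Lemma 4.** *For fixed $t$ and any functions $f_x$, $\operatorname{Var}\sum_xf_x(R_x)\le2\sum_x\operatorname{Var}f_x(R_x)$.*

*Proof.* We may assume $0<r_x<1$. Let $\zeta_{jx}$ be the standardised version of $Y^0_{jx}(t)$, and let $\Sigma$ be the correlation matrix of $(\zeta_{jx})_x$. Let $J$ and $J'$ be the cells of two reference individuals, with value $0$ for someone not at risk. For numbers $c_x$ with $c_0=0$,
$$\operatorname{Var}c_J=\tfrac12E(c_J-c_{J'})^2\le2E[c_J^2\,1(J\ne J')]=2\sum_xc_x^2r_x(1-r_x).$$
Thus $2I-\Sigma$ is positive semidefinite. By Schur's product theorem, so is $2I-(\Sigma_{xx'}^k)_{x,x'}$ for each entrywise power $k\ge1$.

Expand $f_x(R_x)=\sum_{\mathcal J}c_{x,\mathcal J}\prod_{j\in\mathcal J}\zeta_{jx}$ over subsets $\mathcal J$ of $\{1,\dots,m\}$. The variance of the sum is
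$$\sum_{\mathcal J\ne\emptyset}\sum_{x,x'}c_{x,\mathcal J}\,c_{x',\mathcal J}\,(\Sigma_{xx'})^{|\mathcal J|}\le2\sum_x\sum_{\mathcal J\ne\emptyset}c_{x,\mathcal J}^2 .\qquad∎$$

**Lemma 5.** *Let $dM_x=dO_x-R_x\lambda_x\,dt$, and let $c_x(t)$ be a bounded measurable function of $t$, $R_x(t)$ and the patient data. Then*
$$E\Big\|\sum_x\int_0^\cdot c_x\,dM_x\Big\|^2\lesssim\int_0^\tau\sum_xE[R_xc_x^2]\,dt .$$

*Proof.* Split the process into
$$\sum_{j,x}\int_0^\cdot c_xY_{jx}^0\,(dN_j^0-\lambda_j^0\,dt)+\int_0^\cdot\sum_{j,x}c_xY_{jx}^0(\lambda_j^0-\lambda_x)\,dt .$$
The first term is a martingale in the joint filtration, with the patient data known at time zero. Its predictable variation is $\int\sum_{j,x}c_x^2Y_{jx}^0\lambda_j^0\,dt$. For fixed $t$, condition on the patient data and on all the $Y^0_{jx}(t)$. Condition 4 shows that the integrand has mean $\sum_x\lambda_xE[R_xc_x^2]$, and Doob's inequality applies.

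Under the same conditioning, the integrand of the second term is a sum over $j$ of independent centred variables. Its second moment is at most $\kappa\sum_xE[R_xc_x^2]$. The Cauchy–Schwarz inequality in $t$ finishes the proof. ∎

*Step 1: decomposition.* Steps 1 and 2 use only that $g_0=0$, $g_1=1$ and $|g_k|\le G$ for some $G\ge1$. In particular, $\omega_0=1$ and $|\omega_k|\le G/(k+1)$. Put $e_n=G\sqrt{K/(nm)}$. Since
$$d\tilde\Lambda_x-\lambda_x\,dt=\frac{1-\omega_{R_x}}{R_x}\,dM_x+\omega_{R_x}(\lambda_0-\lambda_x)\,dt,$$
subtracting (3) from (1) gives
$$\hat\mu_E-\tilde\mu_E=\int_0^\cdot\hat H\Big(d\Xi+\sum_xc_x\,dM_x+F\,dt\Big)+\int_0^\cdot\Big(\sum_xc_x'\,dM_x+F'\,dt\Big). \tag{11}$$
Here $\Xi=m^{-1}\sum_x\int(y_x/r_x)\,dM_x$, and
$$c_x=\bar Y_x\frac{1-\omega_{R_x}}{R_x}-\frac{y_x}{mr_x},\qquad F=\sum_x\bar Y_x\,\omega_{R_x}(\lambda_0-\lambda_x),$$
$$c_x'=\frac{B_0\,g_{R_x}}{mR_x},\qquad F'=\frac{B_0}m\sum_xg_{R_x}(\lambda_x-\lambda_0).$$

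*Step 2: random remainders.* Fix $t$ and $x$, and write $R=R_x$ and $\nu=mr_x$. The variable $R$ is binomial, so
$$E\frac1{R+1}\le\min\Big(1,\frac1\nu\Big),\qquad E\frac1{(R+1)^2}\le\frac2{\nu^2},\qquad E\frac{(R-\nu)^2}{R+1}\le2 .$$
The third bound follows from the first on writing $R-\nu=(R+1)-(\nu+1)$. Also, $\bar Y_x$ is independent of $R$, its variance is at most $y_x/n$, and $y_x/\nu\le B/m$. Therefore
$$E[\bar Y_x^2\omega_R^2]\le\Big(y_x^2+\frac{y_x}n\Big)E\omega_R^2\le G^2\Big(\frac{2B^2}{m^2}+\frac B{nm}\Big). \tag{12}$$
On $\{R\ge1\}$,
$$Rc_x^2\le\frac3R\Big[(\bar Y_x-y_x)^2+\bar Y_x^2\omega_R^2+\frac{y_x^2}{\nu^2}(R-\nu)^2\Big].$$
Since $1/R\le2/(R+1)$ and $m\ge n$, these bounds give $E[Rc_x^2]\lesssim G^2/(nm)$. Clearly $R(c_x')^2\lesssim G^2/m^2$. By lemma 5 and (7), both integrals against the $M_x$ in (11) are $O_P(e_n)$.

Given the reference data, $F(t)$ is an average of $n$ iid terms. Decompose its variance accordingly, and apply lemma 4 to the conditional mean. With (12), this gives
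$$\operatorname{Var}F(t)\le\bar\lambda^2\sum_x\Big(\frac{y_x}n+2y_x^2\Big)E\omega_{R_x}^2\lesssim e_n^2 .$$
Lemma 4 also gives $\operatorname{Var}F'(t)\lesssim G^2K/m^2\le e_n^2$. Hence $F$ and $F'$ may be replaced by their means in (11), with error $O_P(e_n)$.

The process $\Xi$ is an average of $m$ iid centred processes, each of variation at most $B(N_j^0(\tau)+\bar\lambda\tau)$. Lemmas 1 and 2 give $\int\hat H\,d\Xi=\bar\Psi+o_P(m^{-1/2})$. Likewise $\|A_i\|_v\le N_i^R(\tau)+\bar\lambda\tau$, so $\|a\|_v$ is bounded, $\alpha_n$ is regular, and (10) holds along our sequence of models. Altogether,
$$\tilde\mu_E-\mu_E=\bar\Phi-\bar\Psi-\int_0^\cdot(H\,EF+EF')\,dt+O_P(e_n)+o_P\Big(n^{-1/2}+\int_0^\tau|EF|\,dt\Big). \tag{13}$$

*Step 3: bias.* By (2), the mean of $g_k$ under the Poisson law with parameter $z$ is $g(z)$. The total variation distance between $\mathrm{Bin}(m,r)$ and $\mathrm{Poi}(mr)$ is at most $r$ (Barbour & Hall, 1984). So is the distance between $\mathrm{Bin}(m,r)$ and $\mathrm{Bin}(m+1,r)$. Let $R^+\sim\mathrm{Bin}(m+1,r_x)$. Using $g_0=0$ and $\binom mk/(k+1)=\binom{m+1}{k+1}/(m+1)$, we obtain
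$$Eg_{R_x}=g(mr_x)+O(Gr_x),\qquad E\omega_{R_x}=\frac{Eg_{R^+}}{(m+1)r_x}=\frac{g(mr_x)+O(Gr_x)}{(m+1)r_x}.$$
Since $\sum_xr_x\le1$, it follows that
$$-(H\,EF+EF')=\frac1m\sum_x\Big(\frac{m\rho_x}{m+1}-B_0\Big)(\lambda_x-\lambda_0)\,g(mr_x)+O(G/m). \tag{14}$$
This is the product form familiar from augmented estimators (Robins et al., 1994).

On $[0,\infty)$ we have $|g|\le\pi/(4L)$, and $0\le\rho_x\le B$. The main term of (14) thus has integral at most $4\delta_n\ell/L$ in norm. For $\lambda_0=\bar\lambda/2$ and $B_0=B/2$ the bound is $\delta_n\ell/L$. In the same way, $\int|EF|\lesssim\delta_n\ell/L+G/m$.

Now take $G=3e^{L/2}$. Then $\ell/L\to1$, and for large $n$,
$$G/m\le e_n\le3\ell^{-3/2}\max(K/m,\,n^{-1/2})=o(\delta_n+n^{-1/2}).$$
Let $b_n$ be $L/\ell$ times the integral of the main term of (14). Equation (13) then gives part (a).

*Step 4: Gaussian approximation.* Under the condition of part (b), $\sqrt n\,\delta_n\to0$, because $\ell\ge\frac12\log n$. By lemma 1, both $\sqrt n(\bar\Phi-\bar\Psi)$ and $W-\sqrt{n/m}\,W^0$ are regular. It therefore suffices to compare them on common grids of bounded cardinality.

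On such grids the two vectors have the same covariance matrices, and these are bounded. The $\Phi_i$ and $\Psi_j$ have bounded third moments. Lyapunov's theorem, applied along subsequences on which the covariance matrices converge, proves (5). The last claim of part (b) follows from $\|W^0\|=O_P(1)$.

*Step 5: the ordinary table.* The estimator $\check\mu_E$ is (3) with $g_k=1(k=1)$ and $\lambda_0=B_0=0$. Thus (13) holds with $G=1$, and its deterministic term is
$$\check b_n(t)=\int_0^tH\sum_xy_x(1-r_x)^m\lambda_x\,du\le B\bar\lambda\tau K/m .$$
If $K=o(m/\sqrt n)$, both $\check b_n$ and $e_n$ are $o(n^{-1/2})$, and step 4 applies.

Otherwise $K\ge cm/\sqrt n$ along a subsequence, for some $c>0$. Take Poisson events, cells that are constant in time, and no deaths or censoring. In both samples, give $\lfloor cm/\sqrt n\rfloor-1$ cells probability $1/m$ and rate $\bar\lambda$. Give one further cell the remaining probability and rate zero. Then $\sqrt n\,\check b_n(\tau)\to c\bar\lambda\tau/e>0$. The remainders in (13), computed with the number of cells in use, are $o_P(n^{-1/2})$. Hence (5) fails. ∎

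### A.3 Proof of theorem 3

We begin with part (b). For large $n$, its assumptions give $K\ge\sqrt n$ and $\ell=\log(nK/m)\le\log n$. Fix $\eta\in(0,1)$ with $1+\eta<B$. Implied constants may now depend on $\eta$. Put
$$B'=\frac B{1+\eta},\qquad \beta=\frac{B'n}m,\qquad \gamma=1+\beta+\eta,\qquad \sigma^2=4(1+\eta)\gamma\ell,$$
$$u_j=\frac{\pi^2(j^2-1/4)}{\sigma^2},\qquad w_j=\frac{j^2}{(j^2-1/4)^2},\qquad j\ge1 .$$
The $u_j$ are the extreme points of $g$ when $4L$ is replaced by $\sigma^2$. The weights are modelled on the classical interpolation formulas for functions of exponential type (Boas, 1954). Let $J$ be a random integer with $P(J=j)\propto w_je^{-\eta u_j}$, and set $U=u_J$ and $\chi=(-1)^{J-1}$.

**Lemma 6.** *As $n\to\infty$, $EU^q=O(1/\sigma)$ for each $q\ge1$, and $\sigma^2E[\chi U]\to\pi$. For large $n$ and all integers $s\ge2$,*
$$\epsilon_s:=\frac{|E[\chi U^se^{-(1+\beta)U}]|}{E[U^se^{-(1+\beta)U}]}\lesssim\sigma^2s^{3/2}e^{-(1+\eta)\ell/2}. \tag{15}$$

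*Proof.* Since $w_j=[(2j-1)^{-1}+(2j+1)^{-1}]^2$, the normalising constant of $J$ tends to $\sum_jw_j=\pi^2/4$. Also,
$$w_ju_j=\frac{\pi^2}{\sigma^2}\Big(1+\frac1{4j^2-1}\Big).$$
Thus $EU^q=O(\sigma^{-2}\sum_je^{-\eta u_j/2})=O(1/\sigma)$. Poisson summation gives $\sum_j(-1)^{j-1}e^{-\eta u_j}\to1/2$, and $\sum_j(-1)^{j-1}/(4j^2-1)=\pi/4-1/2$. Hence $\sigma^2E[\chi U]\to\pi^2(\pi/4)/(\pi^2/4)=\pi$.

With $\varphi(z)=(\gamma z)^se^{-\gamma z}/s!$, we have
$$\epsilon_s=\Big|\sum_j(-1)^jw_j\varphi(u_j)\Big|\Big/\sum_jw_j\varphi(u_j).$$
To bound the numerator, put $z=(\zeta^2-\pi^2/4)/\sigma^2$ and
$$f(\zeta)=\frac{\pi^2\zeta^2\varphi(z)}{\sigma^4z^2}.$$
This function is even, and it is entire because $s\ge2$. It has Gaussian decay in horizontal strips, $f(0)=0$, and $f(j\pi)=w_j\varphi(u_j)$. By the residue theorem, twice the alternating sum equals $(2\pi i)^{-1}\int f(\zeta)/\sin\zeta\,d\zeta$, taken around the boundary of the strip $|\operatorname{Im}\zeta|\le v$.

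For $\zeta=t\pm iv$, put $\varrho=(t^2+v^2+\pi^2/4)/\sigma^2$. Then $|z|\le\varrho$, $|\zeta|^2\le\sigma^2\varrho$ and $\operatorname{Re}z=\varrho-(2v^2+\pi^2/2)/\sigma^2$. Since $\varphi(\varrho)\le1$,
$$|f(\zeta)|\le\frac{\pi^2\varphi(\varrho)}{\sigma^2\varrho}\,e^{\gamma(2v^2+\pi^2/2)/\sigma^2}\lesssim\frac{e^{2\gamma v^2/\sigma^2}}{t^2+v^2}.$$
Moreover $|\sin\zeta|\ge\sinh v$. The choice $v=\sigma^2/(4\gamma)$ bounds the numerator by a multiple of $e^{-\sigma^2/(8\gamma)}=e^{-(1+\eta)\ell/2}$.

For large $n$, the numbers $\sqrt{\gamma u_j}$ start below one and have gaps below one. Some $j$ therefore satisfies $\sqrt s\le\sqrt{\gamma u_j}\le\sqrt s+1$. For this $j$, Stirling's formula gives $\varphi(u_j)\gtrsim s^{-1/2}$, and $w_j\ge j^{-2}\gtrsim(\sigma^2s)^{-1}$. This bounds the denominator from below and proves (15). ∎

*Step 1: two priors.* For $x<K$, let $(U_x,\chi_x)$ be independent copies of $(U,\chi)$, and let $\xi_x$ be independent fair signs. Under the prior $h\in\{+1,-1\}$, set
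$$q_x=\frac{U_x}{(1+\eta)m},\qquad p_x=B'q_x\,1(\xi_x\chi_x=h),\qquad \lambda_x=\bar\lambda\,1(\xi_x=1).$$
For the last cell, set $p_K=q_K=1$ and $\lambda_K=0$. Write $|p|$ and $|q|$ for the total masses.

Patients and reference individuals have fixed cells, with distributions $p/|p|$ and $q/|q|$ respectively. Nobody dies or is censored. Reference individuals have Poisson events at rate $\lambda_x$, and all patients have Poisson events at rate $\bar\lambda$.

By lemma 6 and $K\le m$, $|q|\to1$ in probability. When $|q|\le1+\eta$, the ratio of the two cell distributions is at most $B'|q|\le B$. Both priors therefore give $\mathcal P_K$ probability tending to one.

*Step 2: separation.* In these models,
$$\mu_E(\tau)=\bar\lambda\tau\,(1-\Gamma/|p|),\qquad \Gamma=\sum_{x<K}p_x1(\xi_x=1).$$
The mean of $|p|$ is the same under the two priors and tends to one. The two means of $\Gamma$ differ by $(K-1)B'E[\chi U]/(2(1+\eta)m)$. Both $\Gamma$ and $|p|$ have standard deviation $O(\sqrt K/m)=o(\delta_n)$. So there are constants $\theta_\pm$ such that $\mu_E(\tau)=\theta_h+o_P(\delta_n)$ under the prior $h$, and
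$$\theta_--\theta_+\sim\frac{\pi B'\bar\lambda\tau K}{2(1+\eta)m\sigma^2}=\frac{2\delta_n}{(1+\eta)^3\gamma}\ge\frac{2\delta_n}{(1+\eta)^4(1+Bn/m)}. \tag{16}$$

*Step 3: Poisson sample sizes.* Draw $\mathrm{Poi}((1+\eta)n|p|)$ patients and $\mathrm{Poi}((1+\eta)m|q|)$ reference individuals. These numbers exceed $n$ and $m$ with probability tending to one. Record the cell counts of both samples, and the sign $\xi_x$ of each cell $x<K$ that contains a reference individual.

The original data can be generated from this record without knowing the model. One orders the individuals at random, keeps the first $n$ and $m$, and simulates their events. Up to $o(1)$, the total variation distance between the two marginal laws of the data is thus at most that between the two laws of the record.

Under either prior the records of different cells are independent, and that of cell $K$ does not depend on $h$. In a cell $x<K$, the reference count is conditionally $\mathrm{Poi}(U_x)$ and the patient count is conditionally $\mathrm{Poi}(\beta U_x1(\xi_x\chi_x=h))$.

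*Step 4: indistinguishability.* Let $P_\pm$ be the two laws of the record of one such cell, with reference count $k$ and patient count $j$. Write $\pi_u(k)=e^{-u}u^k/k!$.

When $k=0$ the sign is hidden. The indicator $1(\xi\chi=h)$ is then a fair coin independent of $U$, so $P_+$ and $P_-$ agree on these outcomes. When $k,j\ge1$,
$$(P_++P_-)(k,j,\xi)=\tfrac12E[\pi_U(k)\pi_{\beta U}(j)],\qquad (P_+-P_-)(k,j,\xi)=\tfrac\xi2E[\chi\,\pi_U(k)\pi_{\beta U}(j)].$$
The ratio of the second quantity to the first has absolute value $\epsilon_{k+j}$. When $k\ge1$ and $j=0$,
$$(P_+-P_-)(k,0,\xi)=-\sum_{j\ge1}(P_+-P_-)(k,j,\xi),$$
$$(P_++P_-)(k,0,\xi)=\tfrac12E[\pi_U(k)(1+e^{-\beta U})]\ge\sum_{j\ge1}(P_++P_-)(k,j,\xi).$$
By the Cauchy–Schwarz inequality, the outcomes with $j=0$ contribute no more to $\sum(P_+-P_-)^2/(P_++P_-)$ than those with $j\ge1$. Consequently,
$$\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\sum\frac{(P_+-P_-)^2}{P_++P_-}\le2\sum_{k,j\ge1}\epsilon_{k+j}^2\,E[\pi_U(k)\pi_{\beta U}(j)]\lesssim\beta\sigma^4e^{-(1+\eta)\ell}.$$
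The last step uses (15), the bound $(k+j)^3\le8k^3j^3$, the inequality $\sum_jj^3\pi_{\beta U}(j)\lesssim\beta(U+U^3)$, and the moment bounds of lemma 6.

Squared Hellinger distance is subadditive over independent cells, and $K\beta\le Be^\ell$. For the whole record it is therefore $O(\ell^2e^{-\eta\ell})$, which tends to zero. Hence the total variation distance between the two marginal laws of the data tends to zero.

*Step 5: conclusion.* Any estimator is at distance at least $(\theta_--\theta_+)/2$ from one of $\theta_+$ and $\theta_-$. By step 4, there is an $h$ for which it is this far from $\theta_h$ with probability at least $1/2-o(1)$ under the prior $h$. Choose $\eta$ so small that $c<(1+\eta)^{-4}$. Steps 1 and 2 then give part (b).

For part (a), pass to a subsequence on which $K\ge c'm\log n/\sqrt n$ for some $c'>0$. Since the classes increase with $K$, we may take $K=\lfloor c'm\log n/\sqrt n\rfloor$. The construction above then applies, and $\sqrt n\,\delta_n$ has a finite positive limit.

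Put $V_h=\sqrt n(\hat\theta_n-\theta_h)$, and suppose that the approximation in part (a) held. Averaging over the prior $h$ and using steps 1 and 2 shows that $V_h$ is bounded in probability and that $E\tanh V_h\to0$ under that prior. By step 4, these statements hold for both values of $h$ under the prior $+1$. By (16), however, $V_+-V_-$ is a deterministic positive number bounded away from zero. Since $V_-$ is bounded in probability and $\tanh$ is strictly increasing, $E(\tanh V_+-\tanh V_-)$ is bounded away from zero. This contradiction proves part (a). ∎
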